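# The Exponent of Finite-Domain Q-Resolution: Short Certificates for Quantified Constraint Satisfaction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\psi$ be a sentence built from relational atoms, conjunction and the two quantifiers. We study refutations of $\psi$ on $n$-element structures in Q-resolution with variables ranging over the structure. For prenex $\psi$, we prove that the worst-case size of a smallest refutation is $\Theta(n^w)$. The exponent $w$ is a computable integer, defined by vertex-disjoint paths and invariant under logical equivalence. The lower bound also holds for non-prenex sentences. We then consider recursively enumerable sets of sentences of bounded arity, assuming $\mathsf{coW[1]}\not\subseteq\mathsf{para\text{-}NP}$. If any proof system certifies falsity efficiently on such a set, then Q-resolution on prenex forms does. We also determine the sets on which truth is efficiently certifiable, and show that both answers are certifiable exactly when evaluation takes polynomial time.

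## 1. Introduction

**Background.** The *quantified constraint satisfaction problem* (QCSP) asks whether a finite structure satisfies a *qc-sentence*, a sentence built from relational atoms by $\wedge$, $\forall$ and $\exists$. The problem is PSPACE-complete, so neither answer is expected to have short certificates in general. Chen [9] introduced a proof system for certifying falsity that accepts non-prenex sentences and arbitrary domains. Its clausal form, given for the Boolean domain, extends Q-resolution [18]. He showed that refutability with boundedly many variables per line can be tested in polynomial time. This test decides the bounded-arity cases that are tractable in the classification of Chen and Dalmau [10].

Two basic questions about such a certificate format remain. For which sentences are the certificates short, and could another format do better? Structural conditions known to give short Q-resolution proofs, such as those of [3, 15], bound the number of variables in a line. But wide proofs can be short [6]. Nor is the answer given by the number of variables needed to express the sentence [13, 14]. For example, $\forall y_1\ldots\forall y_k\exists x\bigwedge_i E_i(y_i,x)$ needs $k+1$ variables, yet one tuple and $n$ checks certify its falsity.

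**Contributions.** We answer both questions with a measure that we call *linkage width*. Under a positional strategy, the value of a universal variable is a function of the variables that are free at its quantifier. Information about existential choices travels along these dependencies, and a refutation must keep track of all the information that reaches a subformula. Linkage width counts the disjoint routes by which it can arrive. Let $w(\psi)$ be the least linkage width of a qc-sentence equivalent to $\psi$.

Our main theorem (Theorem 3.4) is unconditional. It concerns Chen's clausal system with many-valued variables, where size counts both lines and uses of premises.

> Every qc-sentence $\psi$ requires refutations of size $\Omega(n^{w(\psi)})$ on some structures with at most $n$ elements. If $\psi$ is prenex, size $|\psi|^{O(1)}n^{w(\psi)}$ always suffices.

In particular, all prenex forms of a sentence have the same exponent, and no equivalent non-prenex sentence has a smaller one. The lower bound is for a fixed sentence and growing structures. We make no claim about Boolean encodings of the domain.

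Section 6 turns to arbitrary proof systems and bounded arity. Assume that the absence of a $k$-clique cannot be certified in time $f(k)n^{O(1)}$. Then falsity is efficiently certifiable on a recursively enumerable set of sentences exactly when $w$ is bounded on the set (Theorem 6.1). A dual measure plays the same part for truth (Theorem 6.4), and both answers are certifiable exactly in the polynomial-time cases (Corollary 6.5). Under a nondeterministic exponential time hypothesis, no proof system improves on the exponent $w$ by more than a factor $O(\log w)$, for large $w$ (Theorem 6.3).

The lower bound forces the universal player to transmit a linear code, and then shows that every codeword is remembered in large part somewhere in the proof. Forcing many different universal responses is the idea behind the equality formulas and the cost measure of Beyersdorff, Blinkhorn and Hinde [5]. Our walk through the proof follows Pudlák [22]; see [1, 2] for related lower bounds without universal quantifiers. Our normal form and its hypergraphs are versions of those in [10, 13, 14]. To handle repeated relation symbols we use Skolem terms, as in [7, 11], together with a product construction in the tradition of Grohe [17] and of Chen and Marx [12]. Carmosino et al. [8] studied the co-nondeterministic complexity of first-order properties in terms of the quantifier prefix alone.

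## 2. Preliminaries

We write $f\restriction S$ for the restriction of a map. We use one-sorted relational logic without equality, and all arities are positive. We assume that a sentence has at least one atom, and that each variable is quantified once and occurs in an atom. A *location* $i$ of $\psi$ is a node of its syntax tree, and $\psi(i)$ is the subformula there. The *width* of $\psi$ is $\max_i|\mathrm{free}(\psi(i))|$.

An *instance* is a pair $(\psi,\mathbf B)$, where $\psi$ is a qc-sentence and $\mathbf B$ is a structure with finite nonempty universe $B$. The universe and relations are listed explicitly, in total length $\|\mathbf B\|$. We use the standard evaluation game between Existential (she) and Universal (he). Entailment between qc-sentences is decidable [11], and is in fact in NP [7].

A *tree decomposition* of a hypergraph is a tree of vertex sets, called bags, such that each hyperedge lies in a bag and the bags containing any one vertex form a nonempty subtree. Paths in digraphs may have length zero, and *disjoint* means vertex-disjoint.

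## 3. Proof system and linkage width

**Definition 3.1.** A *judgement* on $(\psi,\mathbf B)$ is a pair $(i,\alpha)$, where $\alpha$ maps a subset of $\mathrm{free}(\psi(i))$ to $B$. It is read as the clause $\bigvee_v v\ne\alpha(v)$. A *proof* is a sequence of judgements obtained by the following rules.

- **(clause)** Derive $(i,\alpha)$ if $\psi(i)$ is an atom and $\alpha$ assigns all its variables and falsifies it.
- **(resolve)** Given a variable $z$ and judgements $(i,\alpha_b)$ with $\alpha_b(z)=b$, one for each $b\in B$, derive $(i,\gamma)$, where $\gamma$ is the union of the maps $\alpha_b$ with $z$ removed. This union must be a map.
- **(flow)** From $(i,\alpha)$ derive $(j,\alpha)$, where $j$ is the parent or a child of $i$.
- **($\forall$-removal)** If $j$ is the child of $i$ and $\psi(i)=\forall y\,\psi(j)$, then from $(j,\alpha)$ derive $(i,\alpha')$, where $\alpha'$ is $\alpha$ with $y$ removed.

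A *refutation* is a proof containing a judgement $(i,\emptyset)$. The *size* of a proof is the number of its judgements plus the number of its citations of premises. Let $s_\psi(n)$ be the maximum, over all $\mathbf B\not\models\psi$ with $|B|\le n$, of the least size of a refutation of $(\psi,\mathbf B)$.

For $|B|=2$ these are the rules of Chen's clause judgement system [9, Section 4], and size is within a factor of three of the number of lines. Without universal quantifiers, and on prenex sentences, the system is nogood resolution [21]. Our lower bound allows resolution on all variables. Our upper bounds resolve only on existential ones.

**Definition 3.2.** The digraph $G_\psi$ has the variables of $\psi$ as vertices. It has an arc $v\to y$ when $v$ is free in a subformula of the form $\forall y\,\chi$. The *rank* $\mathrm{rk}(S)$ of a set of variables is the maximum number of disjoint paths in $G_\psi$ from existential variables to $S$. The *linkage width* of $\psi$ is
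$$\mathrm{lw}(\psi)=\max_i\ \mathrm{rk}(\mathrm{free}(\psi(i))).$$
Let $w(\psi)$ be the minimum of $\mathrm{lw}(\chi)$ over all qc-sentences $\chi$ equivalent to $\psi$.

**Example 3.3.** The sentence from the introduction has linkage width $1$. Now consider
$$\exists x_1\forall y_1\cdots\exists x_k\forall y_k\exists x_{k+1}\ \bigwedge_{i=1}^k\big(E_i(x_i,x_{i+1})\wedge R_i(y_i,x_{k+1})\big).$$
After each atom $E_i$ is moved outward as far as possible, no subformula has more than two free existential variables. Nevertheless, the arcs $x_i\to y_i$ give $\{y_1,\ldots,y_k,x_{k+1}\}$ rank $k+1$, and the description of $w$ obtained below gives $w=k+1$. If all the $y_i$ are instead quantified first, then $w=2$. ∎

**Theorem 3.4.** *The function $w$ is computable, and the following hold for each qc-sentence $\psi$.*

1. *$s_\psi(n)=\Omega(n^{w(\psi)})$, with a constant depending on $\psi$.*
2. *If $\psi$ is prenex, then $s_\psi(n)\le|\psi|^{O(1)}n^{w(\psi)}$.*

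The proof is completed in Section 5. We begin with the reason that rank bounds size.

**Lemma 3.5.** *Each qc-sentence $\chi$ satisfies $s_\chi(n)=O(|\chi|\,n^{\mathrm{lw}(\chi)})$.*

*Proof.* Let $\mathbf B\not\models\chi$. Fix a winning strategy for Universal whose move at each location depends only on the values of the free variables there. Call $(i,f)$ *reached* if some play following this strategy arrives at $i$ with values $f$ on $S=\mathrm{free}(\chi(i))$.

By Menger's theorem, some set $Z$ of $\mathrm{rk}(S)$ variables, all quantified above $i$, meets every path from an existential variable to $S$. Let $W$ consist of the variables having a path to $S$ that avoids $Z$. Each member of $W$ is universal, and its value is a function of the values of its in-neighbours, which lie in $W\cup Z$. By induction in the order of quantification, the values on $Z$ determine those on $W$, and hence those on $S$. So at most $n^{\mathrm{rk}(S)}$ pairs are reached at $i$.

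Working upward, we derive for each reached pair $(i,f)$ a judgement $(i,\alpha)$ with $\alpha\subseteq f$. Use (clause) at an atom, (flow) at a conjunction, and ($\forall$-removal) at a universal quantifier. At $\exists x$, every extension of $f$ to $x$ is reached at the child. If one of their judgements omits $x$, let it flow upward. Otherwise resolve them on $x$ and let the result flow upward. The citations made by this step can be charged to distinct reached pairs at the child. At the root we obtain the empty judgement. ∎

## 4. Core forms

### 4.1. Block form and the upper bound

A sentence in *block form* is described by a rooted forest. Each node $t$ has a set $U_t$ of universal variables and a set $X_t$ of existential variables. A leaf has $X_t=\emptyset$ and an atom $A_t$. Put
$$\phi_t=\forall U_t\,A_t\quad\text{(leaves)},\qquad \phi_t=\forall U_t\,\exists X_t\bigwedge_{s\text{ child of }t}\phi_s\quad\text{(inner nodes)}.$$
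The sentence $\phi$ is the conjunction of the $\phi_t$ over the roots. We require the following of each inner node $t$.

- **(B1)** $X_t\neq\emptyset$, and $U_t\ne\emptyset$ unless $t$ is a root.
- **(B2)** Each atom below $t$ contains an existential variable quantified at or below $t$, and these atoms are connected by the sharing of such variables.

Write $F_t=\mathrm{free}(\phi_t)$ and $L_t=F_t\cup U_t$. By (B2), the sets $F_s\cap X_t$, for $s$ a child of $t$, are nonempty and form a connected hypergraph on $X_t$. Every path from an existential variable to $U_t$ passes through $F_t$, so $\mathrm{rk}(L_t)=\mathrm{rk}(F_t)$.

**Lemma 4.1.** *From a prenex qc-sentence $\psi$ one can compute an equivalent sentence $\phi$ in block form, of polynomial size, and a map $\iota$ from the variables of $\phi$ to those of $\psi$, such that:*

- *$\iota$ preserves quantifiers, is injective on each branch, and induces a bijection on atoms;*
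- *$\iota(v)$ precedes $\iota(u)$ whenever $v\to u$ in $G_\phi$;*
- *the equivalence persists if corresponding atoms are replaced by "true".*

*Proof.* Proceed recursively on prenex formulas. Partition the atoms into the classes connected by bound existential variables. The formula is equivalent to the conjunction of these classes, each under a private copy of the part of the prefix that it uses. A class with no bound existential variable is a single atom and becomes a leaf. Any other class becomes an inner node, with $U$ its leading universal block (possibly empty) and $X$ the next existential block; recurse on the rest of its formula. Finally, merge each inner non-root node having $U=\emptyset$ into its parent. The listed properties hold by construction. ∎

A *core* is a sentence in block form that is not entailed by the result of replacing one of its atoms by "true". Every $\psi$ is equivalent to a computable core: put $\psi$ in prenex form, delete atoms as long as equivalence is preserved, and apply Lemma 4.1. Fix such a procedure and call its output the *core form* of $\psi$.

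For an inner node $t$, let $H_t$ be the hypergraph on $L_t\cup X_t$ whose hyperedges are $L_t$ and the sets $F_s$ for the children $s$ of $t$. Let $\kappa_t$ be the minimum, over the tree decompositions of $H_t$, of the largest rank of a bag. Put $\kappa(\phi)=\max_t\kappa_t$, or $0$ if there is no inner node. We will prove that $w(\psi)=\kappa(\phi)$ when $\phi$ is the core form of $\psi$.

**Lemma 4.2.** *Let $\psi$ be prenex, with core form $\phi$. Then $w(\psi)\le\kappa(\phi)$ and $s_\psi(n)\le|\psi|^{O(1)}n^{\kappa(\phi)}$.*

*Proof.* For each inner $t$, take an optimal tree decomposition of $H_t$ with at most $|L_t\cup X_t|$ bags, rooted at a bag containing $L_t$. Attach each $\phi_s$ to a bag containing $F_s$, and quantify each $x\in X_t$ at the topmost bag containing it. This rewrites $\phi$ into an equivalent sentence $\chi$ with $G_\chi=G_\phi$. The free variables of each new subformula lie in one bag, so $\mathrm{lw}(\chi)\le\kappa(\phi)$.

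Take the refutation of $(\chi,\mathbf B)$ from Lemma 3.5. Replace each judgement $(i,\alpha)$ by the judgement $\alpha\circ\iota^{-1}$ at the matrix of $\psi$. Clause steps are performed at the corresponding atom and flow up to the matrix. Resolution steps are unchanged, and flow steps disappear. When $u$ is removed, all other variables of the translated judgement precede $\iota(u)$. So the judgement can flow up to that quantifier, lose $\iota(u)$, and flow back. Each step adds $O(|\psi|)$ to the size. ∎

### 4.2. Repeated relation symbols

Let $\phi$ be in block form. A *coloured structure* $\mathbf C$ gives each variable $v$ its own finite nonempty domain $D_v$, and each leaf $t$ its own set $C_t$ of permitted assignments on $L_t$. The meaning of $\mathbf C\models\phi$ is the evident one. We show that on a core, ordinary structures can simulate coloured ones.

Let $Y_t$ be the set of universal variables quantified at or above $t$. For $x\in X_t$, put $Y_x=Y_t$ and let $f_x$ be a Skolem symbol with argument places $Y_x$. A map $\rho$ from $Y_t$ into an algebra is extended to the existential variables at or above $t$ by
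$$\rho(x)=f_x(\rho\restriction Y_x).$$

A *match* of a qc-sentence $\psi$ into $\phi$ assigns a term $\theta(z)$ to each variable $z$ of $\psi$. If $z$ is universal, then $\theta(z)=z$. Otherwise $\theta(z)$ is built from the Skolem symbols of $\phi$, a constant $*$, and the universal variables of $\psi$ quantified above $z$. For each atom $A=R(z_1,\ldots,z_r)$ of $\psi$, the match also specifies a leaf $\pi(A)$ with atom $R(v_1,\ldots,v_r)$ and a substitution $\sigma_A$ on $Y_{\pi(A)}$, such that $\theta(z_i)=\sigma_A(v_i)$ for all $i$.

**Lemma 4.3** (cf. [7, 11]). *The sentence $\phi$ entails $\psi$ if and only if there is a match of $\psi$ into $\phi$. Given a match, the entailment persists when the atoms of $\phi$ outside the image of $\pi$ are replaced by "true".*

An *automorphism* of $\phi$ is an automorphism $g$ of the forest, together with a permutation of the variables, that carries $U_t,X_t,A_t$ to $U_{g(t)},X_{g(t)},A_{g(t)}$.

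Let $\mathbb A$ be a finite algebra interpreting the Skolem symbols, $*$, and constants $c_{u,j}$, where $u$ is a universal variable of $\phi$ and $1\le j\le J$. We require the elements $c_{u,j}$ to differ from each other, from $*$, and from all values of Skolem symbols. We say that $c_{u,j}$ has *kind* $u$.

Consider pairs $(t,\rho)$ with $\rho:Y_t\to\mathbb A$. The parent of a pair is obtained by restriction. Starting from the roots, we declare certain pairs *proper* and give each of them an automorphism $g_{t,\rho}$. The pair $(t,\rho)$ is proper if its parent, when it has one, is proper, and some automorphism $g$ satisfies both of the following:

- $g$ agrees with the parent's automorphism on all variables quantified strictly above $t$;
- $\rho(u)$ is a constant of kind $g(u)$ for each $u\in U_t$.

Fix one such $g$ as $g_{t,\rho}$. We call $g(t)$ the *role* of $t$, and $g(v)$ the role of a variable $v$ at or above $t$.

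Given $\mathbf C$, take a set $D$ of size $\max_v|D_v|$ and surjections $\eta_v:D\to D_v$. The structure $\mathbf B(\mathbf C)$ has universe $\mathbb A\times D$. For each leaf $t$ with $A_t=R(v_1,\ldots,v_r)$, each $\rho:Y_t\to\mathbb A$ and each $d:L_t\to D$, we add to $R$ the tuple
$$\big((\rho(v_1),d(v_1)),\ldots,(\rho(v_r),d(v_r))\big)$$
provided that either $(t,\rho)$ is not proper, or, with $g=g_{t,\rho}$, the assignment $g(v)\mapsto\eta_{g(v)}(d(v))$ belongs to $C_{g(t)}$.

**Theorem 4.4.** *From a core $\phi$ one can compute such an algebra $\mathbb A$ for which every coloured structure $\mathbf C$ satisfies: $\mathbf B(\mathbf C)\models\phi$ if and only if $\mathbf C\models\phi$.*

Lemma 4.3 and Theorem 4.4 are proved in Appendix A.

### 4.3. Box games

The connectivity in (B2) lets us impose conditions on variables that share no atom. A *box game* on $\phi$ gives each variable $v$ a finite nonempty set $E_v$ of *base values*. A *box* on a set $S$ of variables is a product $b=\prod_{v\in S}b_v$ with $b_v\subseteq E_v$. Each non-root node $s$ has a set of boxes on $F_s$, called *traps*. Each inner node $s$ has a set of boxes on $L_s$, called *escapes*.

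Universal begins by choosing a root. At a node $s$, play proceeds as follows.

1. If the values on $F_s$ lie in a trap, Universal wins. Otherwise, if $s$ is a leaf, Existential wins.
2. Universal assigns $U_s$. If the values on $L_s$ lie in an escape, Existential wins.
3. Existential assigns $X_s$, and Universal chooses a child.

We turn a box game into a coloured structure. For each inner non-root node $s$, fix $u_s\in U_s$. A value of $u_s$ consists of a base value and, optionally, a trap at $s$, called a *challenge*. Other universal variables take base values.

An *alarm* at an inner node $s$ is a new symbol that comes with a condition on each variable of $L_s$. These conditions always require existential variables to have base values. There are two types of alarm.

- For each escape $e$ at $s$: each $v\in L_s$ has its base value in $e_v$ and carries no challenge.
- For each trap $b$ at $s$ and each $v\in F_s$: the variable $u_s$ carries the challenge $b$, and the base value of $v$ is not in $b_v$.

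A value of $x\in X_s$ is either a base value or an alarm at a node at or above $s$. For a leaf $s$, an assignment on $L_s$ belongs to $C_s$ in either of two cases:

- **(i)** it contains no alarm and no challenge, and its values on $F_s$ lie in no trap at $s$;
- **(ii)** for some ancestor $p$ of $s$ and some alarm $e$ at $p$, each existential variable of $L_s$ quantified at or below $p$ has value $e$, and each variable of $L_s\cap L_p$ meets its condition in $e$.

**Lemma 4.5.** *This coloured structure satisfies $\phi$ if and only if Existential wins the box game.*

*Proof.* Suppose that she wins the box game. She follows her strategy until the values on some $L_p$ meet all conditions of an alarm at $p$. From then on she plays that alarm, and (ii) holds at the leaf. Her strategy avoids all traps, so a first challenge makes an alarm available at once, as does an escape. If neither occurs, then (i) holds at the leaf.

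For the converse, we show that alarms cannot be raised falsely. Suppose that the values on $L_p$ contain no alarm, and that an assignment to $X_p$ uses an alarm $e$ and satisfies the formulas at all children of $p$. Extend it to satisfy all atoms below $p$. An atom containing a variable with value $e$ can only satisfy (ii), and only with the alarm $e$. By (B2), all atoms below $p$ therefore satisfy (ii) with $e$. If $e$ belonged to a node strictly above $p$, then the variables of $F_p$ existentially quantified at the parent of $p$ would have value $e$. There is such a variable, so this is impossible. Hence $e$ is an alarm at $p$. Each variable of $L_p$ occurs below $p$, so all conditions of $e$ hold.

Now let Universal follow a winning strategy for the box game, without challenges. No alarm has its conditions met, so Existential must play base values, and the play reaches a trap $b$ at some node $s$. If $s$ is a leaf, its atom fails. Otherwise he issues the challenge $b$ and walks to an atom containing $u_s$, issuing no further challenges. Each inner node $p$ on this walk has $u_s\in L_p$, which excludes alarms of the first type. Those of the second type are excluded because the only challenge is correct. The atom therefore contains a challenge and no alarm, and it fails. ∎

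## 5. The lower bound

**Theorem 5.1.** *If $\phi$ is a core and $\psi$ is an equivalent qc-sentence, then $s_\psi(n)=\Omega(n^{\kappa(\phi)})$.*

We need two lemmas. The first is a form of the tree projection theorem (see [16]).

**Lemma 5.2.** *Let $H$ be a hypergraph whose hyperedges cover its vertex set $V$. Let $\mathcal S$ be a nonempty family of subsets of $V$, closed under subsets. Suppose that $H$ has no tree decomposition with all bags in $\mathcal S$. Then there are $m\ge 1$ and nonempty sets $P_S\subseteq\mathbb Z_m^S$, for $S\in\mathcal S$, such that:*

1. *$P_{S'}\restriction S=P_S$ whenever $S\subseteq S'\in\mathcal S$;*
2. *no $f:V\to\mathbb Z_m$ has $f\restriction e\in P_e$ for all hyperedges $e$, where $P_e=\emptyset$ if $e\notin\mathcal S$.*

*Proof.* If some hyperedge is not in $\mathcal S$, take $m=1$. Otherwise, we first construct such relations on an infinite set. Consider the tree of finite sequences of members of $\mathcal S$. A node ending in $S$ carries one element of type $v$ for each $v\in S$. This element is shared with the parent if the parent carries type $v$, and is new otherwise. Let $P_S$ consist of the restrictions to $S$ of the tuples carried by nodes. Then (1) holds.

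Suppose that $f$ violated (2). Then each $f(v)$ would have type $v$. Give each node the bag of those $v$ for which it carries $f(v)$. A finite subtree would then be a tree decomposition of $H$ with bags in $\mathcal S$, a contradiction.

Nonemptiness and (1) are expressed by a guarded sentence, and (2) is the negation of a conjunctive query. Every satisfiable conjunction of this form has a finite model, by [4, Theorem 1.2], which extends [23]. Identify the universe of that model with $\mathbb Z_m$. ∎

The second is Lindström's representation of linkages [19]. Given coefficients $\gamma_{vu}\in\mathbb F_q$ for the arcs of $G_\phi$, a *codeword* is a map $\lambda$ from the variables of $\phi$ to $\mathbb F_q$ with
$$\lambda(u)=\sum_{v\to u}\gamma_{vu}\lambda(v)\quad\text{for each universal }u.\tag{$\dagger$}$$

**Lemma 5.3.** *For each sufficiently large power of two $q$, there are coefficients such that, for every set $S$, a uniformly random codeword takes any prescribed values on $S$ with probability at most $q^{-\mathrm{rk}(S)}$.*

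*Proof.* A codeword is a linear function of its freely chosen existential coordinates. The coefficient of $\lambda(x)$ in $\lambda(v)$ is the sum, over the paths from $x$ to $v$, of the products of the arc coefficients. Take $\mathrm{rk}(S)$ disjoint paths into $S$ from existential variables, and consider the minor indexed by their starts and ends. Since $G_\phi$ is acyclic, the Lindström–Gessel–Viennot lemma expresses this minor as a sum over systems of disjoint paths. Distinct systems give distinct monomials, so the minor is a nonzero polynomial over $\mathbb F_2$. For large $q$, the product of these finitely many polynomials is nonzero at some point over $\mathbb F_q$. ∎

*Proof (Theorem 5.1).* Let $k=\kappa(\phi)$. The case $k=0$ is trivial. Otherwise choose a node $t$ with $\kappa_t=k$ that is closest to a root. Then $\mathrm{rk}(L_t)<k$. Indeed, this rank is $0$ if $t$ is a root, and otherwise $F_t$ is a hyperedge at the parent of $t$.

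Put $V=L_t\cup X_t$, and apply Lemma 5.2 to $H_t$ and $\mathcal S=\{S\subseteq V:\mathrm{rk}(S)<k\}$. After translating each coordinate, we may assume that $0\in P_{L_t}$.

Fix a match $(\theta,\pi,\sigma)$ of $\psi$ into $\phi$. A *copy* is a pair $(s,\sigma_A\restriction Y_s)$, where $A$ is an atom of $\psi$ and $s$ is at or above $\pi(A)$. Parents of copies are defined by restriction. Number the copies $1,\ldots,M$. A refutation may use several copies of one subformula at once, so we will give each copy a separate channel.

**The structure.** We define a box game. A base value consists of a *label* in $\mathbb F_q$ and a *datum*. Let $\Delta=\{0,\ldots,M\}\times\mathbb Z_m^M$. An element of $\Delta$ is a *token*, made of a *tag* and $M$ *channels*. The data are as follows.

- Each $v\in V$ has a token. Variables outside $V$ have a trivial datum.
- One fixed variable $u^\circ\in U_t$ also has a *guess* $a\in\Delta^{L_t}$. (If $U_t=\emptyset$, then $L_t=\emptyset$, and the guess is the empty map.)
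- Each $x\in X_t$ also has a *mode* $(a,j)\in\Delta^{L_t}\times\{1,\ldots,M\}$.

The *reading* of $v\in V$ in mode $(a,j)$ is channel $j$ of its token, minus channel $j$ of $a(v)$ if $v\in L_t$. For a child $s$ of $t$, call a tuple of data on $F_s$ *good* if three conditions hold: the variables of $F_s\cap X_t$ have a common mode $(a,j)$; the guess of $u^\circ$ is $a$, if $u^\circ\in F_s$; and the readings in this mode form a member of $P_{F_s}$.

The game has only the following escapes and traps.

- *Label escapes.* At each node $p$ at or above $t$, Existential escapes if the labels violate $(\dagger)$ for some $u\in U_p$. This event is a union of $O(\log q)$ boxes. To specify a box, choose $u$ and a coordinate of $\mathbb F_q$ over $\mathbb F_2$, and prescribe that coordinate of each term of $(\dagger)$ so that the sum is odd.
- *Guess escapes.* At $t$, for each $a$ and each $v\in L_t$, she escapes if the guess is $a$ and the token of $v$ is not $a(v)$.
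- *Traps.* At each child $s$ of $t$, each tuple of data on $F_s$ that is not good defines a trap, with labels unrestricted.

Universal wins this game. He walks to $t$, obeying $(\dagger)$, and guesses the actual tokens on $L_t$. Suppose that the data on every $F_s$ were then good. By connectivity, all of $X_t$ would have one mode, containing the actual guess. The readings would vanish on $L_t$ and lie in every $P_{F_s}$, contrary to Lemma 5.2. So he can move to a trap.

Let $\mathbf C$ be the coloured structure of the game and let $\mathbf B=\mathbf B(\mathbf C)$. By Lemma 4.5 and Theorem 4.4, $\mathbf B\not\models\psi$. There are $O(1)$ data, $O(1)$ traps and $O(\log q)$ alarms, so $|B|=O(q)$. It suffices to show that each refutation of $(\psi,\mathbf B)$ has size $\Omega(q^k)$.

**The state of the walk.** Fix a refutation and a codeword $\lambda$. We walk from the empty judgement towards the premises. Throughout, each universal variable of $\psi$ has a *setting* in $B$, initially arbitrary. The first coordinates of the settings evaluate every term in $\mathbb A$, and so evaluate each copy $(s,\sigma)$ to a pair $(s,\rho)$.

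Call the copy proper if this pair is proper. In that case the copy has the role of $s$. Its *terms* are the $\sigma(v)$ for $v$ at or above $s$, and $\sigma(v)$ has the role of $v$. The role of a term does not depend on the copy:

- If $v$ is universal, then $\sigma(v)$ evaluates to a constant whose kind is the role, so $\sigma(v)$ is a variable of $\psi$. We give the role $u$ to every universal variable whose setting begins with a constant of kind $u$, even if it lies in no proper copy.
- If $v$ is existential, then $\sigma(v)$ determines the copy at the node of $v$, which determines the role. We call this copy the *home* of the term.

At a judgement $(i,\alpha)$, the terms $\theta(z)$ with $z\in\mathrm{dom}(\alpha)$ are *held*. We ensure that $\alpha(z)$ depends only on $\theta(z)$, and that its first coordinate is the evaluation of $\theta(z)$. For a term of role $v$, we describe the second coordinate by its image under $\eta_v$. For a term with no role, the second coordinate is arbitrary. The universal labels, guess and challenges of a copy are read from the settings.

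Each proper copy of an inner node either is *open* or has an alarm. This is decided when the copy is *initialised*, parents before children. All copies are initialised at the start. For a copy of role $p$, use the first applicable rule.

1. If its parent has an alarm, it inherits that alarm.
2. If $p$ is at or above $t$ and the label of some role $u\in U_p$ differs from $\lambda(u)$, it takes the alarm of a label escape containing its labels. Here an existential role $v$ is regarded as having label $\lambda(v)$. Such an escape exists because all ancestor copies are open.
3. If $p=t$, its guess is $a$, and one of its held terms of role $v\in L_t$ has a token other than $a(v)$, it takes the alarm of the guess escape $(a,v)$.
4. If $p$ is a child of $t$ and role $u_p$ carries a challenge $b$, it takes the alarm $(b,v)$. Here $v\in F_p$ is chosen so that the copy's term of role $v$ either is not held or has a datum other than the one prescribed by $b$.
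5. Otherwise it is open.

We maintain three invariants.

- **(I1)** A held term of universal role has the label, guess and challenge of its setting. A held term of existential role $v$ has the alarm of its home, if there is one. Otherwise it has label $\lambda(v)$ and, if $v\in X_t$, the mode given by the guess and number of its home.
- **(I2)** If a copy of role $p$ took an alarm by rule 2, 3 or 4, then its held terms with roles in $L_p$ meet the conditions of that alarm.
- **(I3)** Let copy $j$ be open, with role $t$ and guess $a$. Let $S$ be the set of roles in $V$ of its held terms. Then $S\in\mathcal S$, and the readings of these terms in mode $(a,j)$ form a member of $P_S$.

The choice in rule 4 is always possible. The parent is open and has role $t$, so if all terms with roles in $F_p$ are held, their data are good by (I1) and (I3). The data prescribed by $b$ are not good.

**The steps of the walk.** Nothing changes at a flow step, or at a $\forall$-removal that removes nothing.

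At any other $\forall$-removal of $y$, move to the premise, and let its value for $y$ be the new setting of $y$. Initialise again all copies whose substitutions involve $y$. The other variables of the premise are quantified above $y$, so their terms do not contain $y$. Their evaluations, roles and homes are therefore unaffected, and (I1) persists. Rules 2–4 establish (I2). For a newly initialised open copy of role $t$, we have $S\subseteq L_t$, and all readings are zero because rule 3 did not apply. This gives (I3). The other copies have no term containing $y$, and are unaffected.

Suppose now that the current judgement $(i,\gamma)$ was obtained by resolving on $z$. We choose a value $b$ for $z$. If $\theta(z)$ is held, we use its value. Otherwise we choose a value in accordance with (I1). It remains to specify a token when this value is not an alarm and the role $v$ of $\theta(z)$ lies in $V$.

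- Each proper copy whose role is $t$ or a child of $t$ predicts at most one tag for $\theta(z)$, through its guess or its challenge respectively. We choose a tag different from these at most $M$ predictions. Together with (I1), this preserves (I2).
- For each open copy $j$ of role $t$ having $\theta(z)$ as a term, we choose channel $j$ so as to preserve (I3). By Lemma 5.2(1), this is possible if $S\cup\{v\}\in\mathcal S$. All remaining channels are arbitrary.

If $S\cup\{v\}\notin\mathcal S$ for one of these copies, the walk *stops* at the citation of the premise $\alpha_b$. Otherwise we move to that premise. Since $\alpha_b\subseteq\gamma\cup\{z\mapsto b\}$, and releasing held terms preserves the invariants, the walk can continue.

**The walk must stop.** Otherwise it ends at a judgement that falsifies an atom $A$, with all terms of $A$ held. Consider the copy $(\pi(A),\sigma_A)$. If it is not proper, then $A$ is true by the definition of $\mathbf B(\mathbf C)$. Suppose that it is proper, with role $s$. If its parent has an alarm, then (I1) and (I2) give case (ii) in the definition of $C_s$. Otherwise all its ancestors are open, so no alarm or challenge occurs. Traps exist only if $s$ is a child of $t$, and then the data are good by (I1) and (I3). So case (i) holds. In every case $A$ is true, a contradiction.

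**Counting.** When the walk stops, the assignment $\gamma\cup\{z\mapsto b\}$ gives values to terms of an open copy of role $t$ whose roles form a set $T\subseteq V$ of rank at least $k$. The copy and its ancestors are open, so these values have the labels $\lambda\restriction T$.

A citation determines $\gamma\cup\{z\mapsto b\}$. There are at most $c=(|\psi|+1)^{|V|}$ ways to choose $T$ together with a variable of $\psi$ for each role in $T$, and each choice prescribes $\lambda\restriction T$. By Lemma 5.3, the walk of a uniformly random codeword stops at a given citation with probability at most $cq^{-k}$. Every walk stops, so there are at least $q^k/c$ citations. ∎

*Proof (Theorem 3.4).* Let $\phi$ be the core form of $\psi$. Lemma 4.2, applied to the prenex form of $\psi$, gives $w(\psi)\le\kappa(\phi)$. Lemma 3.5 and Theorem 5.1, applied to an equivalent sentence of least linkage width, give the reverse inequality. Thus $w(\psi)=\kappa(\phi)$, which is computable. Parts 1 and 2 are now Theorem 5.1 and Lemma 4.2. ∎

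## 6. Arbitrary proof systems

*In this section, $\Phi$ is a recursively enumerable set of qc-sentences of bounded arity.*

Say that *falsity is certifiable* on $\Phi$ if some nondeterministic algorithm, given $(\psi,\mathbf B)$ with $\psi\in\Phi$, runs in time $f(\psi)\|\mathbf B\|^{O(1)}$ for a computable $f$, and has an accepting run exactly when $\mathbf B\not\models\psi$. Certifiability of truth is defined likewise. Our hypothesis is the following.

**(H)** $\mathsf{coW[1]}\not\subseteq\mathsf{para\text{-}NP}$. That is, no nondeterministic algorithm running in time $f(k)|G|^{O(1)}$, with $f$ computable, accepts exactly the pairs $(G,k)$ such that $G$ has no $k$-clique.

### 6.1. Certifying falsity

**Theorem 6.1.** *Under (H), the following are equivalent.*

1. *$w$ is bounded on $\Phi$.*
2. *False instances $(\psi,\mathbf B)$ with $\psi\in\Phi$ have refutations of polynomial size once $\psi$ is put in prenex form.*
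3. *Falsity is certifiable on $\Phi$.*

A *binary CSP on a graph* has one variable per vertex, a finite domain, and a set of forbidden pairs of values for each edge.

**Lemma 6.2.** *From a qc-sentence $\psi$ of arity at most $r$ with $w=w(\psi)\ge1$, one can compute a graph $G$ of treewidth at least $w/2-1$ with the following property. A binary CSP on $G$ with domain size $d$ can be converted, in time $f(\psi)d^{O(r)}$ for a computable $f$, into a structure that satisfies $\psi$ exactly when the CSP is satisfiable.*

*Proof.* In the core form, choose $t$ with $\kappa_t=w$. By Lemma 4.5 and Theorem 4.4, it suffices to give a box game of size polynomial in $d$ that Existential wins exactly when the CSP is satisfiable. All base values come from the domain of the CSP.

Suppose first that $\ell=\mathrm{rk}(F_t)\ge w/2$. Take disjoint paths from existential variables to $v_1,\ldots,v_\ell\in F_t$, and let $G=K_\ell$. For each arc $v\to u$ of these paths and each value $a$, put the escape "$v=a$ and $u\ne a$" at the node of $u$. For each forbidden pair $(a,b)$ on an edge $ij$, put the trap "$v_i=a$ and $v_j=b$" at $t$. To reach $t$ without allowing an escape, Universal must copy values along the paths. So Existential wins exactly when she can place a solution at their starts.

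Otherwise $\mathrm{rk}(L_t)<w/2$. Let $G$ be the graph on $X_t$ in which two variables are adjacent when they lie in a common $F_s$, for $s$ a child of $t$. Adding $L_t$ to each bag of a tree decomposition of $G$ gives one of $H_t$. Hence $w\le\mathrm{tw}(G)+1+w/2$. Make each forbidden pair a trap at a child whose $F_s$ contains the edge, and use no escapes. ∎

*Proof (Theorem 6.1).* Theorem 3.4 gives (1)⇒(2), and guessing a refutation gives (2)⇒(3). If $w$ is unbounded, the graphs of Lemma 6.2 form a recursively enumerable class of unbounded treewidth. Binary CSP on any such class, parameterised by the graph, is W[1]-hard under many-one fpt-reductions [17]. Given a graph in the class, we can find a corresponding $\psi$ by enumerating $\Phi$. Certificates of falsity would therefore contradict (H). ∎

A stronger hypothesis gives a bound for each individual sentence.

**Theorem 6.3.** *Assume that, for some $\varepsilon>0$, unsatisfiability of 3-CNF formulas with $m$ clauses cannot be recognised in nondeterministic time $O(2^{\varepsilon m})$. For each $r$ there are $\delta>0$ and $w_0$ with the following property. If $\psi$ has arity at most $r$ and $w=w(\psi)\ge w_0$, then the structures falsifying $\psi$ cannot be recognised in nondeterministic time $O(\|\mathbf B\|^{\delta w/\log w})$.*

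*Proof.* Marx [20, Sections 3 and 4] proves the following for an absolute constant $c$. For each fixed graph of treewidth $\tau\ge2$ and all large $m$, a 3-CNF formula with $m$ clauses can be converted into an equisatisfiable binary CSP on that graph with domain size at most $d=2^{cm\log\tau/\tau}$, in time $(md)^{O(1)}$. Compose this with Lemma 6.2 and the supposed algorithm. Unsatisfiability is then recognised in nondeterministic time
$$m^{O(1)}2^{O(rm\log w/w)}+2^{O(r\delta m)}.$$
For small $\delta$ and large $w_0$, this contradicts the assumption. ∎

### 6.2. Certifying truth

A certificate of truth must account for the information that flows out of the universal variables. On the core form of $\psi$, draw an arc $v\to x$ whenever $x\in X_p$ and $v,x$ are distinct members of $F_s$ for some child $s$ of $p$. Let $w'(\psi)$ be the maximum, over inner nodes $t$, of the number of disjoint paths in this digraph from universal variables to $L_t$. It is $0$ if there is no inner node.

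**Theorem 6.4.** *If $w'$ is bounded on $\Phi$, then truth is certifiable on $\Phi$ in nondeterministic polynomial time. Otherwise, under (H), truth is not certifiable on $\Phi$.*

*Proof.* Suppose that $w'\le c$. A certificate contains the core form $\phi$ and an NP-witness that $\phi$ entails $\psi$ [7]. For each inner node $t$, it also contains a table of assignments to $L_t$, each with a reply on $X_t$. The verifier checks that every opening move of Universal, and every move following a tabulated reply, leads to a table entry or a true atom. Each $|U_s|$ is bounded by $c$ or by the arity, so this takes time polynomial in the input and the tables.

Let $\mathbf B\models\phi$. At each node $p$, let Existential play the lexicographically least assignment to $X_p$ that satisfies the formulas at all children. We show that at most $|B|^c$ assignments to $L_t$ arise. By Menger's theorem, some set $Z$ of at most $c$ variables, each in $U_t$ or quantified strictly above $t$, meets all paths from universal variables to $L_t$. Let $W$ consist of the variables having a path to $L_t$ that avoids $Z$. They are existential, and their in-neighbours lie in $W\cup Z$. Also $L_t\subseteq W\cup Z$.

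Let two plays reaching $t$ agree on $Z$. We prove that they agree on $W\cap X_p$, by induction down the branch. If $s$ is a child of $p$ and $F_s$ meets $W\cap X_p$, then $F_s\subseteq W\cup Z$. The plays therefore agree on $F_s\setminus(W\cap X_p)$. Hence exchanging their values on $W\cap X_p$ leaves both replies at $p$ valid. Both replies were lexicographically least, so these values coincide. This proves the bound on the tables.

Now suppose that $w'$ is unbounded. Given $\ell\geq2$, find $\psi\in\Phi$ whose core form has disjoint paths from universal variables to $v_1,\ldots,v_\ell\in L_t$, for an inner node $t$. From a graph $G$, define a box game whose base values are the vertices of $G$.

- For each arc $v\to x$ of the paths and each vertex $a$, put the trap "$v=a$ and $x\neq a$" at a child $s$ witnessing the arc.
- At $t$, put the escapes "$v_i=a$ and $v_j=b$" for all $i\ne j$ and all equal or non-adjacent $a,b$.
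- At each child of $t$, put the trap consisting of all assignments.

The first traps force Existential to copy values along the paths. She can do so, because the start of a path is assigned before its other variables. At $t$, she escapes exactly when the values that Universal placed at the starts do not form an $\ell$-clique. So she wins exactly when $G$ has no $\ell$-clique. By Lemma 4.5 and Theorem 4.4, certificates of truth would contradict (H). ∎

**Corollary 6.5.** *Under (H), truth and falsity are both certifiable on $\Phi$ if and only if instances with $\psi\in\Phi$ can be decided in polynomial time.*

*Proof.* One direction is immediate. For the other, $w$ and $w'$ are bounded. In the proof of Lemma 4.2, each bag contains at most $w$ existential and at most $w'$ universal variables. As the arity is bounded, the sentences $\chi$ constructed there have width at most some constant $k$.

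A false instance $(\chi,\mathbf B)$ thus has a refutation of width at most $k$ in Chen's constraint judgement system [9, proof of Theorem 3.6]. The translation along $\iota$ from Lemma 4.2 carries it to the prenex form of $\psi$ without increasing width: joins and projections take place at the matrix, and $\forall$-elimination is treated like $\forall$-removal. That system is sound, and refutability in width $k$ is decidable in polynomial time [9, Theorems 3.6 and 5.4]. ∎

## Appendix A. Proofs of Lemma 4.3 and Theorem 4.4

*Proof (Lemma 4.3).* Suppose that a match is given. In any structure with Skolem functions satisfying the atoms in the image of $\pi$, the terms $\theta(z)$ define Skolem functions for $\psi$.

Conversely, consider the structure of ground terms over infinitely many constants, whose relations consist of all instances of the Skolemised atoms of $\phi$. It satisfies $\phi$, and hence $\psi$. So all atoms of $\psi$ are satisfied by an assignment $\beta$ that is *fresh*: each universal $y$ receives a constant other than $*$ that occurs in the value of no variable quantified above $y$.

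Obtain $\theta(z)$ from $\beta(z)$ by replacing $\beta(y)$ with $y$ for each universal $y$ at or above $z$, and all other constants with $*$. Obtain $\sigma_A$ from an instance witnessing $A$ in the same way, using all universal variables above $A$. By freshness, the two replacements agree on $\beta(z)$ when $z$ occurs in $A$. This gives a match. ∎

From now on $\phi$ is a core, and we identify its atoms with its leaves.

**Lemma A.1.**

1. *If an automorphism fixes all variables quantified strictly above $t$, then it fixes $t$.*
2. *For each match $(\theta,\pi,\sigma)$ of $\phi$ into itself, there is an automorphism $h$ with $\pi(t)=h(t)$ and $\sigma_t=h^{-1}\restriction Y_{h(t)}$ for all leaves $t$.*

*Proof.* (1) Otherwise $t$ and its image are distinct siblings, or distinct roots, whose formulas differ only in the names of bound variables. One of them is redundant, which is impossible in a core.

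(2) By Lemma 4.3, $\pi$ is surjective, so $\pi^m$ is the identity for some $m\geq1$. Let $\Theta$ be the map on terms that fixes variables and $*$, and sends $f_x(\bar\tau)$ to $\theta(x)$ with $\Theta(\bar\tau)$ substituted for $Y_x$. Write $\hat A_t$ for the Skolemised atom at $t$; its set of variables is exactly $Y_t$. We have $\Theta(\hat A_t)=\hat A_{\pi(t)}\sigma_t$. Hence $\Theta^m(\hat A_t)=\hat A_t\sigma'_t$ for some substitution $\sigma'_t$.

If a universal variable $u$ occurs in $A_t$, then $\sigma'_t(u)=u$. If $A_t$ and $A_s$ share an existential variable $x$, then $\sigma'_t$ and $\sigma'_s$ agree on $Y_x$. By (B2), every $\sigma'_t$ is the identity. Therefore $\Theta^m$ is the identity.

It follows that $\theta(x)$ is neither a variable nor $*$, and contains every variable of $Y_x$. So $\Theta$ never decreases the number of non-variable symbols in a term. Having finite order, it preserves this number. Thus $\theta(x)$ is a symbol $f_{h(x)}$ applied to variables, where $h$ permutes the existential variables. We have $|Y_{h(x)}|\ge|Y_x|$, and following the cycles of $h$ gives equality. So the arguments of $\theta(x)$ list $Y_x$ without repetition.

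Now compare the two sides of $\Theta(\hat A_t)=\hat A_{\pi(t)}\sigma_t$ around the cycles of $\pi$. Counting non-variable symbols shows that $\sigma_t$ maps variables to variables. Counting distinct variables shows that it is a bijection from $Y_{\pi(t)}$ to $Y_t$. If $A_t$ and $A_s$ share $x$, then $\sigma_t^{-1}$ and $\sigma_s^{-1}$ agree on $Y_x$. By (B2), we may therefore define $h(u)=\sigma_t^{-1}(u)$, using any leaf $t$ with $u\in Y_t$.

The map $h$ permutes the variables, carries $A_t$ to $A_{\pi(t)}$, and carries $Y_x$ to $Y_{h(x)}$. These data determine the forest. Its trees are the classes of atoms connected by existential variables. By (B1), the inner nodes of a tree correspond to the sets $Y_x$, ordered by inclusion. The parent of a leaf is the lowest node with an existential variable in its atom. Hence $h$ is an automorphism. ∎

We now construct $\mathbb A$. Let $\phi$ have $N$ variables and $N'$ leaves, and put $K=N(N'+1)$ and $J=N(N+1)^K+1$. Consider ground terms over the Skolem symbols, $*$ and the $c_{u,j}$, with argument places numbered. For a word $p$ over $\{1,\ldots,N\}$ of length between $1$ and $K$, let $\mathrm{len}_p(\tau)$ be the number of steps for which one can descend from the root of $\tau$ along the argument places $ppp\cdots$.

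Write $\tau\approx_0\tau'$ if the terms have the same root symbol and all their values $\mathrm{len}_p$ agree modulo $K+1$. Write $\tau\approx_{i+1}\tau'$ if $\tau\approx_0\tau'$ and corresponding arguments are $\approx_i$-equivalent. Each $\mathrm{len}_p(f(\bar\tau))$ is either $0$ or one more than $\mathrm{len}_{p'}$ of an argument, where $p'$ is a rotation of $p$. Hence these relations form a decreasing chain of computable congruences of finite index.

Let $\mathbb A$ be the quotient by $\approx_{2K}$. The *support* of an element is the set of constants at depth less than $K$ in its terms. It has at most $(N+1)^K$ members. Call an assignment into $\mathbb A$ *fresh* if each universal variable receives some $c_{u,j}$ outside the supports of the values of all variables quantified above it. By the choice of $J$, a fresh constant of any kind is always available.

**Lemma A.2.** *Let $\beta$ be a fresh assignment of all variables of $\phi$ into $\mathbb A$. Suppose that each leaf $t$ has a pair $(\pi(t),\rho_t)$, with $\pi(t)$ a leaf, such that $\beta(A_t)=\rho_t(A_{\pi(t)})$. Then some automorphism $h$ satisfies $\pi(t)=h(t)$ and $\rho_t=\beta\circ h^{-1}\restriction Y_{h(t)}$ for all leaves $t$.*

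*Proof.* Let $E$ consist of the elements $\beta(v)$ and $\rho_t(u)$, for $u\in Y_{\pi(t)}$. Since $|E|\le K$, there is an $i$ with $K\le i<2K$ such that $\approx_i$ and $\approx_{i+1}$ coincide on $E$.

Consider the equations $a=f(\bar b)$ that hold in $\mathbb A$ with $a,\bar b$ in $E$, where $f$ may be a constant. By the choice of $i$, the $\approx_i$-class of $a$ determines $f$ and the $\approx_i$-classes of $\bar b$. Draw arcs from the former class to the latter ones. A cycle of length $\ell\le K$, with word of argument places $p$, would give
$$\mathrm{len}_p(a)\equiv\ell+\mathrm{len}_p(a)\pmod{K+1},$$
which is impossible. So each class unfolds to a ground term of depth less than $K$, where a class with no equation becomes $*$. This lifts $E$ to ground terms and preserves all the equations.

By induction on $j\le i$, if $\tau\approx_j a$, then each symbol other than $*$ at depth at most $j$ in the lift of $a$ occurs at the same position in $\tau$. In particular, all constants of the lift other than $*$ belong to the support of $a$. So the lift of $\beta$ is fresh, and the proof of Lemma 4.3 turns it into a match with leaf map $\pi$.

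Take $h$ from Lemma A.1(2). Since $\sigma_t(u)=h^{-1}(u)$, the lift of $\rho_t(u)$ is the constant $\beta(h^{-1}(u))$. Hence $\rho_t(u)$ is that constant. ∎

*Proof (Theorem 4.4).* Suppose that $\mathbf C\models\phi$. On $\mathbf B(\mathbf C)$, Existential uses the Skolem operations in the first coordinate. While the pairs visited are proper, the roles trace out a play on $\mathbf C$, and she chooses second coordinates by her winning strategy there. Once a pair is not proper, she chooses them arbitrarily. In both cases the final atom holds.

Conversely, fix Skolem functions witnessing $\mathbf B(\mathbf C)\models\phi$. Consider a partial play that follows them and has fresh first coordinates. It extends to an assignment of all variables with the same two properties, and this assignment satisfies every atom. Let $\beta$ be its first coordinate. Apply Lemma A.2 to pairs that put the relevant tuples into the relations. We obtain an automorphism $h$ with
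$$\beta(x)=f_{h(x)}(\beta\circ h^{-1}\restriction Y_{h(x)})$$
for each existential $x$. The element $\beta(x)$ reveals its root symbol and its arguments, which are distinct constants. So once $X_t$ has been played, $h$ is determined on all variables at or above $t$, whichever extension is used.

We give Existential a strategy on $\mathbf C$ by simulating such a play on $\mathbf B(\mathbf C)$. After the simulated play completes an inner node $t$, we maintain the following. The pair $(h(t),\beta\circ h^{-1})$ is proper, with automorphism $g$. The real play is at $gh(t)$. For each variable $v$ played, the real value of $gh(v)$ is the image under $\eta_{gh(v)}$ of the second coordinate of $v$. Before the first move, let $g$ and $h$ be the identity.

Suppose that Universal moves to $s$ in the real play and assigns $U_s$. In the simulation, move to $t'=(gh)^{-1}(s)$. Give each $u\in U_{t'}$ a fresh constant of kind $gh(u)$, paired with a preimage of the real value of $gh(u)$. The Skolem functions assign $X_{t'}$. Let $h'$ be an automorphism obtained from this longer play; it agrees with $h$ on the variables strictly above $t'$.

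The automorphism $gh(h')^{-1}$ shows that $(h'(t'),\beta\circ(h')^{-1})$ is proper. Let $g'$ be the automorphism fixed for this pair. Then $g'h'$ agrees with $gh$ on the variables strictly above $t'$. The two also agree on $U_{t'}$, by comparing kinds, and on $t'$, by Lemma A.1(1).

If $t'$ is an inner node, Existential gives each $g'h'(x)$, for $x\in X_{t'}$, the image of the second coordinate of $x$. This restores the invariant. If $t'$ is a leaf, its tuple was put into the relation by this proper pair. By the definition of $\mathbf B(\mathbf C)$, the real assignment then belongs to $C_s$. Hence $\mathbf C\models\phi$. ∎

## References

[1] A. Atserias, A. Bulatov, and V. Dalmau. On the power of k-consistency. In *ICALP*, 2007.

[2] A. Atserias, M. Lauria, and J. Nordström. Narrow proofs may be maximally long. *ACM Trans. Comput. Log.*, 17(3), 2016.

[3] A. Atserias and S. Oliva. Bounded-width QBF is PSPACE-complete. *J. Comput. Syst. Sci.*, 80(7), 2014.

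[4] V. Bárány, G. Gottlob, and M. Otto. Querying the guarded fragment. *Log. Methods Comput. Sci.*, 10(2), 2014.

[5] O. Beyersdorff, J. Blinkhorn, and L. Hinde. Size, cost, and capacity: A semantic technique for hard random QBFs. *Log. Methods Comput. Sci.*, 15(1), 2019.

[6] O. Beyersdorff, L. Chew, M. Mahajan, and A. Shukla. Are short proofs narrow? QBF resolution is not so simple. *ACM Trans. Comput. Log.*, 19(1), 2018.

[7] S. Bova and F. Mogavero. Herbrand property, finite quasi-Herbrand models, and a Chandra–Merlin theorem for quantified conjunctive queries. In *LICS*, 2017.

[8] M. Carmosino, J. Gao, R. Impagliazzo, I. Mihajlin, R. Paturi, and S. Schneider. Nondeterministic extensions of the strong exponential time hypothesis and consequences for non-reducibility. In *ITCS*, 2016.

[9] H. Chen. Beyond Q-resolution and prenex form: A proof system for quantified constraint satisfaction. *Log. Methods Comput. Sci.*, 10(4:14), 2014.

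[10] H. Chen and V. Dalmau. Decomposing quantified conjunctive (or disjunctive) formulas. *SIAM J. Comput.*, 45(6), 2016.

[11] H. Chen, F. Madelaine, and B. Martin. Quantified constraints and containment problems. *Log. Methods Comput. Sci.*, 11(3), 2015.

[12] H. Chen and D. Marx. Block-sorted quantified conjunctive queries. In *ICALP*, 2013.

[13] H. Chen and S. Mengel. Optimally rewriting formulas and database queries: A confluence of term rewriting, structural decomposition, and complexity. arXiv:2411.10229, 2024.

[14] H. Chen, F. Mogavero, and S. M. Thompson. Tight width minimisation of self-join-free quantified conjunctive queries. arXiv:2611.20845, 2026.

[15] E. Eiben, R. Ganian, and S. Ordyniak. Small resolution proofs for QBF using dependency treewidth. In *STACS*, 2018.

[16] G. Greco and F. Scarcello. The power of local consistency in conjunctive queries and constraint satisfaction problems. *SIAM J. Comput.*, 46(3), 2017.

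[17] M. Grohe. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *J. ACM*, 54(1), 2007.

[18] H. Kleine Büning, M. Karpinski, and A. Flögel. Resolution for quantified Boolean formulas. *Inf. Comput.*, 117(1), 1995.

[19] B. Lindström. On the vector representations of induced matroids. *Bull. London Math. Soc.*, 5, 1973.

[20] D. Marx. Can you beat treewidth? *Theory Comput.*, 6, 2010.

[21] D. Mitchell. Resolution and constraint satisfaction. In *CP*, 2003.

[22] P. Pudlák. Proofs as games. *Amer. Math. Monthly*, 107(6), 2000.

[23] R. Rosati. On the finite controllability of conjunctive query answering in databases under open-world assumption. *J. Comput. Syst. Sci.*, 77(3), 2011.
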